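# Size and Construction of Orthogonal Plans That Identify Lexicographic Preference Models and Their Variants

Claude

*Autonomous unpublished manuscript*

This paper determines how many profiles a balanced orthogonal plan needs if an error-free ranking of its profiles is to identify a lexicographic rule over $m$ attributes. For ordered, two-level attributes, the minimum is $(1+o(1))m^{3/2}$, although $m$ profiles suffice without orthogonality. For infinitely many $m$, the lower bound and an explicit plan differ by at most $7\sqrt m+4$ profiles. The paper then shows that: (i) if the number of levels is bounded, the minimum has order $m^{3/2}$ for each of the four models of Kohli and Jedidi (2007), with ordered or nominal attributes; (ii) for standard rules over ordered attributes with boundedly many levels, identifying the first $d$ attributes of most orderings takes order $m+d\sqrt m$ profiles, up to logarithmic factors; and (iii) any plan, orthogonal or not, that distinguishes every compensatory linear consumer from a lexicographic one needs at least $(1-o(1))\sqrt{m2^m}$ profiles, an order that is attained for two-level attributes. No complexity assumptions are used.

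*Key words:* lexicographic preferences; conjoint analysis; orthogonal arrays; identification; lower bounds; hierarchical market structures

## 1. Introduction

A lexicographic consumer consults an attribute only when all the more important attributes are tied. For example, a traveler may select a flight by the number of stops, then by fare, then by airline, and finally by departure time. To learn that airline precedes departure time, we must show the traveler two flights that have the same stops and fare, one with the better airline and the other with the better time.

Conjoint studies commonly use orthogonal plans, which were developed for estimating additive effects (Plackett and Burman 1946, Green 1974). Such plans spread their profiles apart, and so they contain few near-identical pairs.

Kohli and Jedidi (2007) infer lexicographic rules from a plan of this kind. They prove that a greedy algorithm finds a standard lexicographic rule reproducing a ranking whenever there is one. They also introduce satisficing and binary variants, assign a linear or lexicographic model to each subject, and assemble the inferred orderings into a market structure. Their theorem guarantees a perfect fit. Whether a perfectly fitting rule is the consumer's own rule depends on the plan.

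Related research examines the computation of best-fitting rules (Schmitt and Martignon 2006, Yee et al. 2007) and learning from examples or freely chosen questions (Dombi et al. 2007, Booth et al. 2010). To our knowledge, it does not address the size of an orthogonal plan that identifies a rule. Classical design theory leaves a gap of order $m$. Every orthogonal plan has more than $m$ profiles (Rao 1947), and $m$ translates of a Hadamard plan give an identifying, two-level plan with $O(m^2)$ profiles. The closest work we know concerns how often a single profile can be repeated in an orthogonal array (Stinson 2019, Colbourn et al. 2019).

The present paper closes this gap. The lower bound applies a second-moment identity of the kind used by Bose and Bush (1952), and in the work on repeated profiles. The main task is to show that exactly orthogonal plans can meet it. We give two constructions. The first attains the leading constant for ordered, two-level attributes. It uses the quadratic character of Paley (1933), arranged over an affine plane as in the Hadamard matrices of Scarpis (1898). The second attains the order of growth for any bounded number of levels and for all four models. It is built from generalized conference matrices (see, e.g., Berman 1978). Because the lower bounds concern the information in a ranking, they apply to every inference procedure.

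**Organization of the Paper.** Section 2 characterizes identifying plans. Section 3 gives the lower bound and the matching two-level plan. Section 4 treats more levels and the nonstandard models. Section 5 considers the leading attributes of an ordering, and §6 the distinction between linear and lexicographic consumers. Proofs are in the appendix.

## 2. Identification Over Finite Attributes

Let attribute $k$ have the levels $0,\dots,n_k-1$, where $n_k\ge2$ and $k=1,\dots,m$. Let $n$ be a common multiple of $n_1,\dots,n_m$. In asymptotic statements, $n$ is fixed and $m$ grows.

A *profile* $\mathbf x=(x_1,\dots,x_m)$ specifies a level of each attribute. A *plan* is a list of $N$ profiles, with repetitions allowed. We call it *orthogonal* if, for every two attributes, all combinations of their levels appear equally often. Orthogonal plans are thus balanced. We consider unequal frequencies in §3.

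Attributes are *ordered* if higher levels are known to be preferred. A *standard rule* is then an ordering of the attributes, and the first attribute on which two profiles differ decides between them. With *nominal* attributes, the rule also specifies an order for the levels of each attribute. Kohli and Jedidi (2007) add three models:

- A *satisficing* rule may pool the levels of an attribute into indifference classes.
- A *binary* rule puts the levels of all attributes in one sequence. The first level possessed by exactly one of two profiles decides in favor of that profile.
- A *binary-satisficing* rule does the same with pooled levels.

Each model includes the standard rules over ordered attributes.

A plan *identifies* a model if any two of its rules that rank the plan alike also rank all possible profiles alike. Unless another model is named, an *identifying plan* is one that identifies the standard model over ordered attributes.

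Two profiles form a *trade-off pair* for attributes $i$ and $j$ if one is higher on $i$, the other is higher on $j$, and they agree on all other attributes.

**LEMMA 1.** *(a) A plan is identifying if, and only if, it contains a trade-off pair for every two attributes.*

*(b) If two rules, from any of the four models, agree on all pairs of profiles that differ in at most two attributes, then they agree on all pairs.*

Let $\mathbf e_k$ have level 1 on attribute $k$ and level 0 elsewhere. The plan $\mathbf e_1,\dots,\mathbf e_m$ is identifying. No smaller plan is, because identification requires $N!\ge m!$.

Regular two-level fractions, which are cosets of linear subspaces of $\mathbb F_2^m$, lie at the other extreme. In such a plan, an attribute that breaks any tie halves every set of tied profiles. At most $\log_2N$ attributes therefore break ties. Any other attribute can be moved to the end of the ordering without changing the ranking. An identifying regular fraction must thus have $N\ge2^{m-1}$.

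## 3. Size of Orthogonal Plans

Let
$$r=1+\sum_{k=1}^m(n_k-1)$$
denote the number of parameters in a part-worths model.

**THEOREM 1.** *Suppose $r>2n$. Every identifying orthogonal plan satisfies*
$$N\left\lfloor\frac{r(N-r)}{(r-2n)^2}\right\rfloor\ge m(m-1).\tag{1}$$
*Consequently, $N\ge(1-o(1))\,m\sqrt r\ge(1-o(1))\,m^{3/2}$.*

The reason is that orthogonality allows a profile only about $N/r$ near neighbors. A plan then has at most about $N^2/(2r)$ trade-off pairs, and it needs $m(m-1)/2$.

For example, consider 15 two-level attributes, for which $n=2$ and $r=16$. Sixteen profiles suffice to estimate the part worths. The size of an orthogonal plan must be a multiple of four, and the smallest such value satisfying (1) is 56.

The following theorem shows that the bound is asymptotically exact. Let $N^*(m)$ denote the smallest size of an identifying orthogonal plan for $m$ two-level attributes.

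**THEOREM 2.** *If $q\equiv3\pmod4$ is a prime power, then*
$$q^3+q^2-7q\;<\;N^*(q^2)\;\le\;q^3+q^2+4.\tag{2}$$
*As $m\to\infty$ through all integers, $N^*(m)=(1+o(1))\,m^{3/2}$.*

**Construction.** Code the two levels as $-1$ and $+1$, and associate the attributes with the points of the plane $\mathbb F_q^2$. Let $\chi(t)=1$ if $t$ is a nonzero square in $\mathbb F_q$, and $\chi(t)=-1$ if it is a nonsquare. Choose $q+1$ nonzero linear forms $\ell$ on the plane, no two of them proportional. Give half of them the sign $\epsilon_\ell=1$, and the others the sign $\epsilon_\ell=-1$.

For each form $\ell$ and each point $P$, include the profile whose level on attribute $Q$ is
$$x^{\ell,P}_Q=\epsilon_\ell\cdot\begin{cases}-1&\text{if }Q=P,\\ +1&\text{if }Q\ne P\text{ and }\ell(Q-P)=0,\\ \chi(\ell(Q-P))&\text{otherwise.}\end{cases}\tag{3}$$
Finally, add two profiles with all levels $+1$ and two with all levels $-1$.

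We illustrate with $q=3$. A form divides the nine attributes into three parallel lines. If its sign is positive, the points $P$ on the first line give the profiles
$$(-++\mid+++\mid---),\quad(+-+\mid+++\mid---),\quad(++-\mid+++\mid---).$$
These contain a trade-off pair for every two attributes on that line. The twelve lines of the plane supply 36 profiles, and the four constant profiles complete the plan.

**Table 1. Numbers of Profiles for Ordered, Two-Level Attributes**

| $m$ | Smallest identifying plan | Smallest orthogonal plan | Both properties: lower bound | Both properties: construction |
|---|---|---|---|---|
| 9 | 9 | 12 | 24 | 40 |
| 49 | 49 | 52 | 348 | 396 |
| 121 | 121 | 124 | 1,380 | 1,456 |

*Note.* The lower bound is the smallest multiple of four satisfying (1).

**Implications for Conjoint Design.** Some plans are orthogonal in the weaker sense of proportional frequencies: the levels of any two attributes are independent but need not be equally frequent (Addelman 1962). The lower bound of order $m^{3/2}$ holds for these plans too, provided each level appears in at least a fraction $1/n$ of the profiles.

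The cost comes from requiring the whole plan to be orthogonal. Appending $\mathbf e_1,\dots,\mathbf e_m$ to an orthogonal plan makes it identifying with only $m$ extra profiles. The theorems thus give a reason to depart from orthogonality when lexicographic inference is an aim of a study.

## 4. Nonstandard Lexicographic Preferences

The larger models require us to learn how levels are ordered, pooled, and interleaved across attributes. This does not change the order of growth.

**THEOREM 3.** *There is an orthogonal plan with at most $(2n^4+o(1))\,m^{3/2}$ profiles that identifies all four models, with ordered or nominal attributes. For each of these models, the smallest orthogonal plan that identifies it has $\Theta(m^{3/2})$ profiles.*

The plan contains every comparison from every two-attribute trade-off table (Johnson 1974), each as a pair of full profiles that agree on the remaining attributes. We place the attributes on a square grid. Starting from a suitable base profile, we change one attribute in a selected row, or one in a selected column. Order $\sqrt m$ such changes yield order $m$ comparisons.

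## 5. Inferring the Leading Attributes

A market structure is often truncated after its most important attributes. Consider standard rules over ordered attributes. A plan *identifies an ordering to depth $d$* if every ordering that gives the same ranking of the plan begins with the same $d$ attributes, in the same sequence. We now require this only for most orderings.

**THEOREM 4.** *Let $m$ be sufficiently large, and let $1\le d\le m-1$.*

*(a) An orthogonal plan that identifies at least half of the $m!$ orderings to depth $d$ has $N\ge\max\{m,\;d\sqrt m/4\}$.*

*(b) Some orthogonal plan with $O\big((d\sqrt m+m\ln m)\ln m\big)$ profiles identifies a fraction $1-o(1)$ of the orderings to depth $d$.*

The limitation in §3 is therefore not confined to unusual consumers or to the last attributes in an ordering. An orthogonal plan with $O(m)$ profiles can reveal only the first $O(\sqrt m)$ attributes of a typical ordering. By the argument in §2, a regular two-level fraction of that size reveals only $O(\ln m)$.

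## 6. Rule Assignment

Kohli and Jedidi (2007, §5) justify their assignment procedure by arguing that, in the absence of error, the linear model fits a compensatory consumer better than any lexicographic rule does. We examine how large a plan must be for this to hold for every such consumer.

Consider ordered attributes, and utilities $u(\mathbf x)=\beta_1x_1+\dots+\beta_mx_m$ that have positive weights and give distinct values to distinct profiles. Call $u$ *compensatory* if no rule from the four models reproduces its ranking of all profiles. A plan is *separating* if no compensatory $u$ ranks it in the same way as a standard rule.

**THEOREM 5.** *Let $m\ge3$. For any numbers of levels, every separating plan, orthogonal or not, satisfies*
$$N(N-1)\ge m(2^m-2m).\tag{4}$$
*For two-level attributes, there is a separating plan, not necessarily orthogonal, with $N\le6\sqrt{m2^m}$.*

With eight attributes, (4) requires 45 profiles. Each of the eight-attribute plans with 24 or 32 profiles in Kohli and Jedidi's simulation thus admits a compensatory consumer whose error-free ranking is perfectly lexicographic. The consumers used in the proof are close to lexicographic, so this worst-case result is consistent with the good average accuracy found in that simulation.

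## 7. Conclusion

For ordered, two-level attributes, orthogonality and lexicographic identification each require about $m$ profiles. Together they require $(1+o(1))m^{3/2}$, and an explicit plan attains this number. The same order of growth holds for the satisficing and binary variants when the number of levels is bounded. Excluding every compensatory explanation of a ranking requires exponentially many profiles.

These results concern fixed plans and error-free rankings, and the bounds are mild when there are only a few attributes. One open question is the leading constant for nominal attributes, or for three or more levels. A second is whether the logarithmic factors in Theorem 4 can be removed. A third is how much larger a plan must be when the comparisons contain error.

## Appendix. Theorems and Proofs

### Identification

**PROOF OF LEMMA 1.** (a) A trade-off pair for $i$ and $j$ reveals which of them comes first, so the condition is sufficient. For necessity, take an ordering that ends in $i,j$, and exchange these two attributes. The two rules disagree only on trade-off pairs for $i$ and $j$.

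(b) Consider profiles $\mathbf x$ and $\mathbf x'$. In each model, attribute $k$ favors one of them or is neutral. If it is not neutral, it has a priority. This is the position of the attribute or, in the binary models, the earlier of the positions of the two (pooled) levels. The verdict and the priority depend only on $(x_k,x'_k)$, and equal levels are neutral. The nonneutral attribute with the earliest priority decides.

Hence $\mathbf x$ is preferred if, and only if, some attribute favoring $\mathbf x$ precedes every attribute favoring $\mathbf x'$. The verdicts are determined by comparisons of profiles that differ in one attribute. Precedence between two attributes with opposite verdicts is determined by a comparison of profiles that differ in just those two. □

### The Lower Bound

Let $F(\mathbf x,\mathbf y)$ denote the set of attributes on which two profiles differ, and let
$$K(\mathbf x,\mathbf y)=r-\sum_{k\in F(\mathbf x,\mathbf y)}n_k\;\ge\;r-n|F(\mathbf x,\mathbf y)|.$$
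The following identity is classical.

**LEMMA A1.** *For any profile $\mathbf x$ in an orthogonal plan,*
$$\sum_{\mathbf y}K(\mathbf x,\mathbf y)^2=Nr,\tag{A1}$$
*where the sum is over the plan. In particular, $N\ge r$.*

**PROOF.** Draw $\mathbf y$ uniformly from the plan, and put $G_k=n_k\mathbf 1[y_k=x_k]-1$. By orthogonality, the $G_k$ are uncorrelated, with mean zero and variance $n_k-1$. As $K(\mathbf x,\mathbf y)=1+\sum_kG_k$, its second moment is $r$. The term $\mathbf y=\mathbf x$ in (A1) equals $r^2$, which gives $N\ge r$. □

**PROOF OF THEOREM 1.** Call two entries of the plan *neighbors* if they differ in exactly two attributes. If $\mathbf x$ has $D$ neighbors, then (A1) gives
$$r^2+D(r-2n)^2\le Nr.\tag{A2}$$
The integer $D$ is therefore at most the floor in (1). By Lemma 1(a), there are at least $m(m-1)$ ordered pairs of neighbors. This proves (1). It follows that $N^2\ge m(m-1)(r-2n)^2/r$, and $r>m$ gives the asymptotic statement. □

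*Proportional frequencies.* Let $p_k$ be the frequency of the level $x_k$, so that $1/n\le p_k\le1-1/n$. Use $G_k=\mathbf 1[y_k=x_k]/p_k-1$ and $K=1+\sum_kG_k$. Then (A1) and, for large $m$, (A2) hold with $r$ replaced by
$$r(\mathbf x)=1+\sum_k(1/p_k-1)\ge m/(n-1).$$
Each profile has $O(N/m)$ neighbors, and so $N=\Omega(m^{3/2})$.

### The Two-Level Plan

**PROOF OF THEOREM 2.** We begin with the lower bound. Here $n=2$ and $r=q^2+1$. If some profile has at least $q$ neighbors, then (A2) gives
$$N\ge r+\frac{q(r-4)^2}{r}>r+q(r-8)>q^3+q^2-7q.$$
Otherwise, $N(q-1)\ge q^2(q^2-1)$, and so $N\ge q^3+q^2$.

The plan in §3 has $(q+1)q^2+4$ profiles. We use three properties of $\chi$:
$$\chi(-1)=-1,\qquad\sum_{t\ne0}\chi(t)=0,\qquad\sum_{t\ne a,b}\chi(a-t)\chi(b-t)=-1\quad(a\ne b).$$
The first holds because $q\equiv3\pmod4$. The third follows from the second, because $(a-t)/(b-t)$ takes each value other than 0 and 1 exactly once.

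(1) *Identification.* For distinct points $Q$ and $Q'$, exactly one of the forms has $\ell(Q)=\ell(Q')$. For this form, $\mathbf x^{\ell,Q}$ and $\mathbf x^{\ell,Q'}$ agree outside $\{Q,Q'\}$. On these two attributes, their levels are $\epsilon_\ell(-1,+1)$ and $\epsilon_\ell(+1,-1)$. They are thus a trade-off pair.

(2) *Balance.* For fixed $\ell$ and $Q$,
$$\sum_Px^{\ell,P}_Q=\epsilon_\ell\Big(-1+(q-1)+q\sum_{t\neq0}\chi(t)\Big)=\epsilon_\ell(q-2).$$
These terms cancel across the forms. The four constant profiles also sum to zero.

(3) *Inner products.* Fix $Q\ne Q'$, and let $T_\ell=\sum_Px^{\ell,P}_Qx^{\ell,P}_{Q'}$. For the form with $\ell(Q)=\ell(Q')$, the summand is $-1$ if $P\in\{Q,Q'\}$, and $+1$ otherwise. Thus, $T_\ell=q^2-4$.

For each of the other $q$ forms, write $a=\ell(Q)$ and $b=\ell(Q')$. Grouping the points $P$ by the value $t=\ell(P)$ gives
$$T_\ell=(q-2)\chi(b-a)+(q-2)\chi(a-b)+q\sum_{t\ne a,b}\chi(a-t)\chi(b-t)=-q.$$
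Hence $\sum_\ell T_\ell=-4$. The constant profiles contribute $+4$.

Two $\pm1$ columns with zero sums and zero inner product contain each of the four level combinations equally often. The plan is therefore orthogonal, which proves (2).

For general $m$, the prime number theorem for arithmetic progressions provides a prime $q\equiv3\pmod 4$ with $\sqrt m\le q\le(1+o(1))\sqrt m$. Deleting $q^2-m$ attributes preserves orthogonality and the trade-off pairs for the remaining attributes. Theorem 1 gives the matching lower bound. □

### The Grid Plans

By the same prime number theorem, we can choose a prime $q\equiv1\pmod n$ with $\sqrt m\le q\le(1+o(1))\sqrt m$. Put $g=q+1$. Let $\xi_1,\dots,\xi_g$ be nonzero, pairwise nonproportional vectors in $\mathbb F_q^2$. Let $\lambda$ be a homomorphism from the multiplicative group of $\mathbb F_q$ onto $\mathbb Z_n$. For $a\in\mathbb Z_n$ and $s,u\in\{1,\dots,g\}$, define
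$$C_a(s,u)=\begin{cases}a&\text{if }s=u,\\ \lambda(\det(\xi_s,\xi_u))&\text{if }s\ne u.\end{cases}$$

**LEMMA A2.** *Let $u\ne u'$. If $s\in\{1,\dots,g\}$ and $a,c\in\mathbb Z_n$ are independent and uniform, then $(C_a(s,u)+c,\;C_a(s,u')+c)$ is uniform on $\mathbb Z_n^2$.*

**PROOF.** Because $c$ is uniform, it suffices to show that $C_a(s,u)-C_a(s,u')$ is uniform. Given $s\in\{u,u'\}$, this holds because $a$ is uniform. For the other $q-1$ values of $s$, write $\xi_s=\alpha\xi_u+\alpha'\xi_{u'}$. The difference equals $\lambda(-\alpha'/\alpha)$, and $-\alpha'/\alpha$ takes each nonzero value once. □

Consider $g^2$ attributes, one for each cell $(u,v)$ of a $g\times g$ grid, with levels in $\mathbb Z_n$. For $s,t\in\{1,\dots,g\}$ and $a,b,c\in\mathbb Z_n$, define the *base profile*
$$B(u,v)=C_a(s,u)+C_b(t,v)+c.$$
Let $Z$ be a nonempty list of vectors in $\mathbb Z_n^g$. For each $(s,t,a,b,c)$ and each $\mathbf z\in Z$, the plan $\Pi(Z)$ contains a *row change* and a *column change* of $B$. These are, respectively,
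$$B(u,v)+\mathbf 1[u=s]\,z_v\qquad\text{and}\qquad B(u,v)+\mathbf 1[v=t]\,z_u.$$
The plan has $2n^3g^2|Z|$ profiles.

**LEMMA A3.** *(a) The plan $\Pi(Z)$ is orthogonal.*

*(b) For distinct cells $i=(u,v)$ and $j=(u',v')$, the base profiles with $s=u$ and $t=v'$ take every pair of levels on $(i,j)$.*

**PROOF.** (a) By symmetry, it suffices to show that the row changes are orthogonal. Consider distinct cells $(u,v)$ and $(u',v')$.

If $v\ne v'$, fix $s$, $a$, and $\mathbf z$. The two levels are fixed translates of $C_b(t,v)+c$ and $C_b(t,v')+c$. By Lemma A2, they are jointly uniform.

If $v=v'$, then $u\ne u'$. Fix $t$, $b$, and $\mathbf z$, and observe that
$$C_a(s,u)+\mathbf 1[u=s]\,z_v=C_{a+z_v}(s,u).$$
The same identity holds with $u'$ in place of $u$. As $a+z_v$ is uniform, Lemma A2 applies again.

(b) Set $c=0$. If $v\ne v'$, then $B(i)$ is $a$ plus a constant, and $B(j)=C_a(u,u')+b$. Choose $a$ and then $b$. If $v=v'$, then $B(j)$ is $b$ plus a constant, and $B(i)=a+b$. Choose $b$ and then $a$. □

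To obtain a plan for the original attributes, assign them to $m$ distinct cells, delete the other cells, and reduce the level of attribute $k$ modulo $n_k$. This preserves orthogonality because $n_k$ divides $n$.

**PROOF OF THEOREM 3.** Let $Z$ list the $ng$ vectors $\tau\mathbf e_w$, for $\tau\in\mathbb Z_n$ and $w=1,\dots,g$. The plan has $2n^4g^3=(2n^4+o(1))m^{3/2}$ profiles.

Take attributes $i\neq j$, levels $\alpha,\alpha'$ of $i$, and levels $\gamma,\gamma'$ of $j$. Lemma A3(b) gives a base profile with $B(i)=\alpha'$ and $B(j)=\gamma$, for which $i$ is in row $s$ and $j$ is in column $t$. One of its row changes has the levels $(\alpha,\gamma)$ on $(i,j)$, and one of its column changes has the levels $(\alpha',\gamma')$. Both equal $B$ elsewhere.

In all four models, the comparison of these two profiles does not depend on their common levels. The ranking of the plan therefore determines every comparison of profiles that differ in at most two attributes. By Lemma 1(b), it determines all comparisons.

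The lower bound follows from Theorem 1, because each model includes the standard rules over ordered attributes. □

### The Leading Attributes

**PROOF OF THEOREM 4.** (a) Lemma A1 gives $N>m$, which settles the case $d\le\sqrt m$. Suppose $d>\sqrt m$, and draw an ordering uniformly at random.

If the ordering is identified to depth $d$, then exchanging positions $d$ and $d+1$ changes the ranking of the plan. Some pair of profiles must then have a difference set $F$ that meets the first $d+1$ positions in exactly the positions $d$ and $d+1$. We bound the probability of this event for each pair.

Call a pair *close* if $|F|\le m/(2n)$. For such a pair, $K\ge r/2$. By (A1), there are at most $2N^2/m$ unordered close pairs. The set $F$ is equally likely to meet the first $d+1$ positions in any given two of them. The event therefore has probability at most $1/\binom{d+1}{2}\le2/d^2$.

For any other pair, the probability that $F$ misses the first $d-1$ positions is at most $(1-1/(2n))^{d-1}$. For large $m$, this is at most $m^{-3}\le1/(md^2)$. Summing over all pairs,
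$$\frac12\le\frac{4N^2}{md^2}+\frac{N^2}{md^2}.$$
Thus, $N\ge d\sqrt{m/10}>d\sqrt m/4$.

(b) We choose $Z$ at random, as is standard in group testing (Du and Hwang 2000). Let
$$h=\lceil15d/\sqrt m+\ln m\rceil,\qquad L=\lceil3e(h+1)\ln m\rceil.$$
Let $Z$ consist of $L$ vectors with independent 0–1 entries, each equal to 1 with probability $1/(h+1)$. The plan $\Pi(Z)$ has $2n^3g^2L$ profiles, which is of the stated order.

Let $S$ be the set of the first $d$ attributes in a random ordering. For large $m$, we have $g\le2\sqrt m$. A given row or column of the grid then contains $h$ or more members of $S$ with probability at most
$$\binom gh\Big(\frac dm\Big)^h\le\Big(\frac{egd}{hm}\Big)^h\le\Big(\frac{2e}{15}\Big)^h\le e^{-h}\le\frac1m.$$
With probability at least $1-4/\sqrt m$, every row and column therefore has fewer than $h$ members of $S$. Fix such an $S$.

For distinct attributes $i=(u,v)$ and $j=(u',v')$, we seek two vectors in $Z$:

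- a vector $\mathbf z$ with $z_v=1$, and with $z_w=0$ whenever $w\ne v$ and $(u,w)\in S\cup\{j\}$;
- a vector $\mathbf z'$ with $z'_{u'}=1$, and with $z'_w=0$ whenever $w\ne u'$ and $(w,v')\in S\cup\{i\}$.

Each requirement prescribes one 1 and at most $h$ zeros. A random vector meets it with probability at least $1/(e(h+1))$, and so all $L$ vectors fail with probability at most $m^{-3}$. The required vectors thus exist for all $i,j$ with probability at least $1-2/m$. By averaging, some fixed $Z$ contains them for a fraction $1-o(1)$ of the orderings.

Take such an ordering, and another that first differs from it at a position no later than $d$. Let $i$ and $j$ be their respective attributes at this position. Use Lemma A3(b) to choose a base profile with $B(i)=B(j)=0$. Its row change by $\mathbf z$ has the levels $(1,0)$ on $(i,j)$, and its column change by $\mathbf z'$ has the levels $(0,1)$. The two profiles agree on $S\setminus\{i,j\}$, which contains all earlier attributes. The two orderings therefore rank them differently. □

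### Linear and Lexicographic Consumers

**PROOF OF THEOREM 5.** Fix an attribute $k$ and a set $S$ of at least two other attributes. Renumber the attributes so that $S=\{k+1,\dots,m\}$. The weights $w_j=\prod_{l>j}n_l$ represent the standard rule with the ordering $1,\dots,m$. If this rule prefers $\mathbf x$ to $\mathbf x'$, and $\mathbf z=\mathbf x-\mathbf x'$, then $\mathbf w\cdot\mathbf z$ is a positive integer.

Let $\boldsymbol\beta=\mathbf w-\tfrac32\mathbf e_k$. These weights are positive because $w_k\ge4$. There are four cases for such a vector $\mathbf z$.

1. If $z_k\le0$, then $\boldsymbol\beta\cdot\mathbf z\ge1$.
2. If $z_k\ge1$ and an earlier entry is nonzero, then $\mathbf w\cdot\mathbf z\ge1+z_kw_k$. Hence $\boldsymbol\beta\cdot\mathbf z>0$.
3. If $z_k\ge2$ is the first nonzero entry, then $\mathbf w\cdot\mathbf z\ge1+(z_k-1)w_k>\tfrac32z_k$. Hence $\boldsymbol\beta\cdot\mathbf z>0$.
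4. If $z_k=1$ is the first nonzero entry, then $\boldsymbol\beta\cdot\mathbf z\ge\tfrac12$, unless $z_j=-(n_j-1)$ for all $j\in S$. In that exceptional case, $\boldsymbol\beta\cdot\mathbf z=-\tfrac12$.

The utility with weights $\boldsymbol\beta$ thus has no ties, and it departs from the standard rule on exactly the exceptional pairs. These differ in at least three attributes. By Lemma 1(b), the utility is compensatory.

A separating plan must therefore contain an exceptional pair for each $(k,S)$. In such a pair, one profile is higher on $k$ alone, and the other is higher on exactly the attributes in $S$. As $|S|\ge2$, the unordered pair determines $(k,S)$. There are $m(2^{m-1}-m)$ choices of $(k,S)$, which proves (4).

For the upper bound, we adapt the familiar two-cube family with many comparable sets (see Alon and Frankl 1985). Describe a two-level profile by its set of attributes at level 1. Let $a=\lceil(m+\log_2m)/2\rceil$. For a set $A$ of $a$ attributes, with complement $A^c$, include the profiles
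$$T\cup A^c\quad(T\subseteq A)\qquad\text{and}\qquad\{k\}\cup U\quad(k\in A,\ U\subseteq A^c).$$
There are at most $2^a+a2^{m-a}\le3\sqrt{m2^m}$ of them. Do this for two sets $A$ that together cover all attributes.

Given $k$ and any set $S$ not containing it, choose the set $A$ so that $k\in A$. The plan contains the profiles $\{k\}\cup(A^c\setminus S)$ and $(S\cap A)\cup A^c$. Their utilities differ by $\beta_k-\sum_{j\in S}\beta_j$.

Suppose $u$ ranks the plan in the same way as a standard rule. Taking $S$ to be the set of attributes after $k$ in that rule shows that each weight exceeds the sum of all later weights. The first attribute on which two profiles differ then determines which has the higher utility; this is the two-level case of Theorem 1 of Kohli and Jedidi (2007). Hence $u$ is not compensatory, and the plan is separating. □

## References

Addelman, S. 1962. Orthogonal main-effect plans for asymmetrical factorial experiments. *Technometrics* **4** 21–46.

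Alon, N., P. Frankl. 1985. The maximum number of disjoint pairs in a family of subsets. *Graphs Combin.* **1** 13–21.

Berman, G. 1978. Families of generalized weighing matrices. *Canadian J. Math.* **30** 1016–1028.

Booth, R., Y. Chevaleyre, J. Lang, J. Mengin, C. Sombattheera. 2010. Learning conditionally lexicographic preference relations. *Proc. 19th Eur. Conf. Artificial Intelligence.*

Bose, R. C., K. A. Bush. 1952. Orthogonal arrays of strength two and three. *Ann. Math. Statist.* **23** 508–524.

Colbourn, C. J., D. R. Stinson, S. Veitch. 2019. Constructions of optimal orthogonal arrays with repeated rows. *Discrete Math.* **342** 2455–2466.

Dombi, J., C. Imreh, N. Vincze. 2007. Learning lexicographic orders. *Eur. J. Oper. Res.* **183** 748–756.

Du, D.-Z., F. K. Hwang. 2000. *Combinatorial Group Testing and Its Applications*, 2nd ed. World Scientific, Singapore.

Green, P. E. 1974. On the design of choice experiments involving multifactor alternatives. *J. Consumer Res.* **1**(2) 61–68.

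Johnson, R. M. 1974. Trade-off analysis of consumer values. *J. Marketing Res.* **11** 121–127.

Kohli, R., K. Jedidi. 2007. Representation and inference of lexicographic preference models and their variants. *Marketing Sci.* **26**(3) 380–399.

Paley, R. E. A. C. 1933. On orthogonal matrices. *J. Math. Phys.* **12** 311–320.

Plackett, R. L., J. P. Burman. 1946. The design of optimum multifactorial experiments. *Biometrika* **33** 305–325.

Rao, C. R. 1947. Factorial experiments derivable from combinatorial arrangements of arrays. *J. Roy. Statist. Soc. Suppl.* **9** 128–139.

Scarpis, U. 1898. Sui determinanti di valore massimo. *Rend. R. Ist. Lombardo Sci. Lett.* **31** 1441–1446.

Schmitt, M., L. Martignon. 2006. On the complexity of learning lexicographic strategies. *J. Machine Learn. Res.* **7** 55–83.

Stinson, D. R. 2019. Bounds for orthogonal arrays with repeated rows. *Bull. Inst. Combin. Appl.* **85** 60–73.

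Yee, M., E. Dahan, J. R. Hauser, J. Orlin. 2007. Greedoid-based noncompensatory inference. *Marketing Sci.* **26**(4) 532–549.
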